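# SQUARE-ROOT KLIEP: EXACT MINIMAX HELLINGER BIAS AND A CHARACTERIZATION OF LIKELIHOOD UNDER CONTAMINATED COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the choice of divergence alone protect importance weights against a contaminated target sample? We answer this question for worst-case Hellinger error. When the square root of the density ratio ranges over a convex cone, the population Kullback–Leibler fit is at least as close as the contaminated law to every distribution in the model. It therefore has the smallest bias that any method can guarantee over all such well-specified models, simultaneously for Huber, total-variation, and Hellinger contamination at every level.

Both ingredients are necessary. No other kind of model admits a fit with this contraction property. On a finite covariate space with at least three points, the logarithm is, up to affine changes, the only continuous loss whose minimizers attain the Huber bound on these models. No locality or smoothness of the loss is assumed. In particular, the variational Hellinger, Pearson, and logistic criteria fail, and we show that their worst-case breakdown point is zero. For a fixed finite dictionary of positive functions and a clean source sample, we prove a finite-sample bound with the same exact constants, allowing adaptive outliers and unbounded ratios.

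## 1 INTRODUCTION

A predictor is often trained on one population and used on another for which only covariates have been recorded. A diagnostic model, for instance, may be transferred from a curated study to routine clinical records. Some of those records may be corrupted or may belong to a different population. An adaptation method should follow the real shift without following these errors.

Let $P$ and $Q\ll P$ be the source and target covariate distributions, and let $r=dQ/dP$. Under covariate shift (Shimodaira, 2000), the target risk of a predictor $h$ is
$$R_T(h)=\mathbb E_{\rm source}\big[r(X)\,\ell(h(X),Y)\big].$$
Standard estimators of $r$ minimize a kernel discrepancy (KMM; Huang et al., 2006), a Kullback–Leibler criterion (KLIEP; Sugiyama et al., 2007), or a Pearson criterion (uLSIF; Kanamori et al., 2009). We study what happens when the target data come from a contaminated law $\widetilde Q$.

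Robust proposals generally modify the KL criterion or replace it. Sugiyama et al. (2012) use power divergences, and Liu et al. (2017) trim a prescribed fraction of the sample. Nagumo & Fujisawa (2024; 2025) obtain guarantees through a prespecified weight function that controls the outliers. Anonymous (2026), the starting point of this work, asks whether the geometry of the divergence can supply robustness without such devices. That paper introduces HellingerIEP, which minimizes a variational Hellinger criterion over nonnegative kernel expansions of $\sqrt r$. It observes that this criterion does not inherit the classical robustness of minimum Hellinger distance estimation (Beran, 1977; Donoho & Liu, 1988). Its local analysis does not order the criteria, and it leaves finite-contamination and target-risk guarantees open.

The closest positive result concerns density estimation from one sample. Baraud & Birgé (2018), building on an observation of W. Su, show that maximum likelihood over a convex set of densities is a $\rho$-estimator, and hence Hellinger-robust up to a constant factor. Compton et al. (2026) obtain logarithm-free Hellinger rates for mixtures using a tournament estimator. For unbounded ratios, Liu et al. (2026) treat clean samples under moment conditions. These results do not identify the optimal contamination bias or the criteria that attain it.

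We make three contributions. First, we show that the KL criterion with the square-root parameterization attains the exact minimax Hellinger bias, where the worst case is taken over well-specified models with a convex cone of square roots. Second, on finite covariate spaces we prove that this property characterizes likelihood among all continuous losses, and we quantify the cost of using other Bregman criteria. Third, we extend the exact constants to finite samples for a fixed positive dictionary and a clean source, and deduce a target-risk bound for Lipschitz, strongly convex losses.

## 2 SQUARE-ROOT KULLBACK–LEIBLER IMPORTANCE ESTIMATION

Write $\nu[f]=\int f\,d\nu$, and let $\Delta_x$ be the point mass at $x$. For finite measures, define
$$H^2(\mu,\nu)=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2,\qquad \rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}.$$
For probability measures, $H^2=2-2\rho\le2$.

Let $\mathcal G$ be a convex cone of nonnegative, $P$-square-integrable functions. We call
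$$\mathcal M=\{g^2P:\ g\in\mathcal G,\ P[g^2]=1\}$$
a *root-convex model*. The kernel class of HellingerIEP is an example. Square-root KLIEP minimizes the convex criterion
$$P[g^2]-2\,\widetilde Q[\log g],\qquad g\in\mathcal G. \tag{1}$$
This estimator appears in Anonymous (2026, Appendix D) as a device for comparing scores. Likelihood estimation of a square root goes back to Good & Gaskins (1971), and root-convexity is the $\tfrac12$-convexity of van Erven & Harremoës (2014).

**Proposition 2.1** (Hellinger contraction)**.**

*(a) Let $\widetilde Q$ be any probability measure, and let $\widehat g$ minimize (1) with finite value. Then $\widehat Q=\widehat g^{\,2}P$ belongs to $\mathcal M$, and*
$$H(\widehat Q,Q)\le H(\widetilde Q,Q)\qquad\text{for every }Q\in\mathcal M. \tag{2}$$

*(b) Conversely, let $\mathcal M$ be any set of probability measures dominated by $P$. If every $\widetilde Q$ admits some $\widehat Q\in\mathcal M$ satisfying (2), then $\mathcal M$ is root-convex.*

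**Corollary 2.1** (Exact minimax bias)**.** *Let $\varepsilon\in(0,1)$ and $Q\in\mathcal M$. The fit in Proposition 2.1(a) satisfies*
$$H^2(\widehat Q,Q)\le\begin{cases}2-2\sqrt{1-\varepsilon},&\text{if }\widetilde Q\ge(1-\varepsilon)Q,\\ 2\varepsilon,&\text{if }\mathrm{TV}(\widetilde Q,Q)\le\varepsilon,\\ 2\varepsilon,&\text{if }H^2(\widetilde Q,Q)\le2\varepsilon.\end{cases}$$
*In each case, no rule mapping $(P,\widetilde Q,\mathcal G,\varepsilon)$ to a probability measure satisfies a smaller bound on all root-convex models.*

Appendix A contains both proofs. The first case is the contamination model of Huber (1964). The estimator uses neither the level nor the type of contamination, and $\widetilde Q$ need not have a density with respect to $P$.

### 2.1 Connection to the Variational Hellinger Criterion

The identity behind HellingerIEP, applied to the clean and contaminated targets, is
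$$2\rho(Q,\widetilde Q)=\inf_{f>0}\big\{Q[f]+\widetilde Q[1/f]\big\}.$$
At $f=\widehat g/\sqrt r$, the first term equals $\rho(Q,\widehat Q)$. The optimality condition for (1) bounds the second term by the same quantity, which gives (2). Thus the variational Hellinger criterion certifies the robustness of the KL fit. Our finite-sample proof uses an empirical version of this certificate.

## 3 THEORETICAL RESULTS

We first ask which other criteria attain the Huber bound. We allow the loss of an observation to depend on the entire fitted ratio. This covers Bregman criteria, the kernel discrepancy of KMM, fixed observation weights, and penalties.

**Assumption 3.1.** *The space $\mathcal X$ is finite with at least three points, and $P$ has full support. A normalized ratio $w$ is identified with $q=wP$ in the simplex $\mathcal P$. The loss $S:\mathcal P\times\mathcal X\to(-\infty,\infty]$ is lower semicontinuous in $q$ and finite when $q$ is strictly positive.*

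Put $S(q,\nu)=\sum_x\nu(x)S(q,x)$, with $0\cdot\infty=0$. Call $S$ *minimax at level $\varepsilon$* if the following holds for every closed root-convex model $\mathcal M$ containing a strictly positive point. Whenever $Q\in\mathcal M$ and $\widetilde Q\ge(1-\varepsilon)Q$, every minimizer $\widehat Q$ of $S(\cdot,\widetilde Q)$ over $\mathcal M$ satisfies $H^2(\widehat Q,Q)\le2-2\sqrt{1-\varepsilon}$.

**Theorem 3.1** (Minimax bias characterizes likelihood)**.** *Suppose Assumption 3.1 holds and $S$ is minimax at every level in $[0,\varepsilon_0)$, where $0<\varepsilon_0\le1$. Then there are $c>0$ and $a:\mathcal X\to\mathbb R$ such that*
$$S(q,x)=-c\log q(x)+a(x) \tag{3}$$
*for every strictly positive $q$ that gives mass less than $\varepsilon_0$ to each proper subset of at most three points.*

*In particular, a continuous extended-valued loss satisfying Assumption 3.1 is minimax at all levels in $[0,1)$ if and only if it has the form (3) on all of $\mathcal P$.*

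The proof is in Appendix B. The classical characterization of the logarithmic score assumes locality, meaning that $S(q,x)$ depends on $q$ only through $q(x)$ (Shuford et al., 1966; Bernardo, 1979). Here locality follows from robustness. The key property is that outliers of mass $\varepsilon$ cannot claim more than $\varepsilon$ of the fit. It resembles the fair-share property of the Nash product rule (Bogomolnaia et al., 2005).

We next measure the cost of other criteria when the scale of the ratio is also fitted. Let $\omega$ be positive and continuous on $(0,\infty)$ and integrable near zero. The associated Bregman criterion is
$$J_\omega(w)=P[a_\omega(w)]+\widetilde Q[b_\omega(w)],\qquad a_\omega(u)=\int_0^u\omega(t)\,dt,\quad b_\omega(u)=\int_u^1\frac{\omega(t)}t\,dt.$$
KL corresponds to constant $\omega$. Define the condition number $\kappa=\sup\omega/\inf\omega\in[1,\infty]$.

Let $\widehat w$ minimize $J_\omega$ over squares of nonnegative combinations of a dictionary, and let $\widehat Q$ be $\widehat wP$ normalized. Let $\mathcal B_\omega(\varepsilon)$ be the supremum of $H^2(\widehat Q,Q)$ over:

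- finite spaces, source laws, and finite nonnegative dictionaries with no $P$-null element and no common zero;
- targets $Q$ in the model, laws $\widetilde Q\ge(1-\varepsilon)Q$, and global minimizers $\widehat w$.

The error is counted as $2$ if no nonzero minimizer exists.

**Theorem 3.2** (Worst-case bias of Bregman criteria)**.**

*(a) For every $\omega$, $\limsup_{\varepsilon\downarrow0}\mathcal B_\omega(\varepsilon)/\varepsilon\le\kappa$. If $\omega$ is monotone, then $\mathcal B_\omega(\varepsilon)/\varepsilon\to\kappa$.*

*(b) If $\omega$ is not constant, then $\liminf_{\varepsilon\downarrow0}\mathcal B_\omega(\varepsilon)/\varepsilon>1$.*

*(c) Suppose that $\omega$ is monotone and unbounded, or decreases to zero, or is integrable on $(0,\infty)$. Then $\mathcal B_\omega(\varepsilon)=2$ for every $\varepsilon\in(0,1)$.*

*The lower bounds hold with two dictionary elements and $r\le2$.*

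Appendix C gives the proof. The minimax bias is $\varepsilon+O(\varepsilon^2)$, so for monotone $\omega$ the condition number is exactly the first-order price of departing from KL. Attenuating the score at large ratios increases the relative influence of outliers at small ratios, and conversely.

We now turn to finite samples on an arbitrary covariate space.

**Assumption 3.2.** *The functions $\phi_1,\dots,\phi_M$ are fixed, measurable, and strictly positive, and $\mathcal G_M=\{\sum_m\beta_m\phi_m:\beta_m\ge0\}$.*

**Assumption 3.3.** *The source points $X_1^S,\dots,X_{n_S}^S$ are i.i.d. from $P$, and $Q=rP$. Points $Z_1,\dots,Z_{n_T}$ are i.i.d. from an arbitrary law $\widetilde Q$. An adversary who sees all the data replaces at most $\alpha n_T$ of them, producing $X_1^T,\dots,X_{n_T}^T$.*

Let $P_n$ be the empirical source law and $\|f\|_n^2=P_n[f^2]$. Define
$$\widehat g\in\operatorname*{argmin}_{g\in\mathcal G_M}\Big\{P_n[g^2]-\frac2{n_T}\sum_{j=1}^{n_T}\log g(X_j^T)\Big\},\qquad \widehat w=\widehat g^{\,2}. \tag{4}$$
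A minimizer exists by positivity of the dictionary, and its source weights average to one. We measure the size of the shift by
$$\Lambda_r(t)=\inf_{B>0}\big\{Bt+P[(r-B)_+]\big\}.$$
This tends to zero as $t\downarrow0$ for every density ratio, and it is at most $Bt$ when $r\le B$.

**Theorem 3.3** (Exact constants in finite samples)**.** *Under Assumptions 3.2 and 3.3, with a universal constant $C$,*
$$\Big(\mathbb E\big\|\sqrt{\widehat w}-\sqrt r\big\|_n^2\Big)^{1/2}\le H(Q,\widetilde Q)+\sqrt{2\alpha}+C\left\{\inf_{g\in\mathcal G_M}\|g-\sqrt r\|_{L_2(P)}+\sqrt{\frac M{n_T}}+\sqrt{\Lambda_r\Big(\frac M{n_S}\Big)}\right\}.$$
*No estimator whose weights average to one satisfies such a bound with a coefficient smaller than one on either of the first two terms, even for Gaussian kernel dictionaries.*

The proof is in Appendix D. The error is evaluated at the source points, where the weights are used, and this suffices for prediction.

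**Corollary 3.1** (Target risk)**.** *Suppose also that covariate shift holds and the labeled source pairs are i.i.d. Let $\mathcal H$ be a convex class of $[-1,1]$-valued functions in a $k$-dimensional linear space. Let $\ell(\cdot,y)$ be $L$-Lipschitz and $\sigma$-strongly convex on $[-1,1]$. Suppose $h^\star$ minimizes $R_T$ over $\mathcal H$ with finite value, and $\widehat h$ minimizes the $\widehat w$-weighted source loss over $\mathcal H$. Then*
$$\mathbb E R_T(\widehat h)-R_T(h^\star)\le C_{L,\sigma}\left\{H^2(Q,\widetilde Q)+\alpha+\inf_{g\in\mathcal G_M}\|g-\sqrt r\|^2_{L_2(P)}+\frac M{n_T}+\Lambda_r\Big(\frac{M+k}{n_S}\Big)\right\}.$$

Appendix E contains the proof. The prediction model may be misspecified.

**Remark 3.1** (Sampled centers)**.** *If $\alpha=0$ and the kernel centers are the first $M$ target points, condition on them and regard them as $M$ replacements. Theorem 3.3 then holds with the approximation error replaced by its root mean square over the centers.*

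## 4 EXAMPLES

**Standard criteria.** Corollary 2.1 and Theorem 3.2 give the following values for every $\varepsilon\in(0,1)$.

| Criterion | $\omega(u)$, up to scale | $\mathcal B_\omega(\varepsilon)$ |
|---|---|---|
| Kullback–Leibler | $1$ | $2-2\sqrt{1-\varepsilon}$ |
| Variational Hellinger | $u^{-1/2}$ | $2$ |
| Pearson and positive powers | $u^\beta$, $\beta>0$ | $2$ |
| Logistic | $1/(1+u)$ | $2$ |
| Negative exponential | $ue^{1-u}$ | $2$ |

**Gaussian kernels.** For HellingerIEP, breakdown occurs with a single outlier in the usual kernel model.

**Proposition 4.1.** *Let $\phi_m=K(\cdot,c_m)$ be Gaussian kernels on $\mathbb R^d$ with fixed centers and a fixed common bandwidth. Fix $\lambda\ge0$ and a vector $e$ with $e^\top c_1>e^\top c_m$ for all $m\ge2$. Move one target point to $z=te$, holding all other data fixed. As $t\to\infty$, the minimizers over $\beta\ge0$ of*
$$P_n[\beta^\top\phi]+\frac1{n_T}\sum_j\frac1{\beta^\top\phi(X_j^T)}+\frac\lambda2\|\beta\|_2^2$$
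*satisfy $\widehat\beta/\|\widehat\beta\|_1\to(1,0,\dots,0)$.*

The limiting weights are proportional to $K(\cdot,c_1)^2$, whatever the other observations are. Appendix F gives the proof. For estimator (4), the same outlier adds only $\sqrt{2/n_T}$ to the bound in Theorem 3.3.

**Linear parameterization.** Ordinary KLIEP does not attain the total-variation bound. On three points, take
$$Q=(1-\varepsilon,\varepsilon,0),\qquad Q'=\big((1-\varepsilon)^2,\,0,\,1-(1-\varepsilon)^2\big),\qquad \widetilde Q=(1-\varepsilon,0,\varepsilon).$$
Since $\widetilde Q[Q/Q']=1$, the likelihood over mixtures of $Q$ and $Q'$ is maximized at $Q'$. Its error is $2-2(1-\varepsilon)^{3/2}>2\varepsilon$, although $\mathrm{TV}(Q,\widetilde Q)=\varepsilon$.

## 5 DISCUSSION AND CONCLUSION

A divergence can make importance weights robust without trimming or tuning. For worst-case Hellinger bias, the optimal procedure keeps the square-root model of HellingerIEP and fits it by likelihood. The model is forced by the contraction property, and on finite spaces the loss is forced by the Huber bound.

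The results have several restrictions. Optimality is in the worst case over models, so another method may be better for a particular dictionary or contamination pattern. There is thus no conflict with the experiments of Anonymous (2026), and we report none of our own. Uniqueness concerns minimizers of an average loss: the primal Hellinger projection also satisfies (2), but it requires a density estimate. The finite-sample theory assumes a clean source and does not cover cross-validated bandwidths or the error of the weights at new points.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by a large language model.

## A PROOFS OF PROPOSITION 2.1 AND COROLLARY 2.1

*Proof of Proposition 2.1.* (a) Optimality along the ray through $\widehat g$ gives $P[\widehat g^{\,2}]=1$. Finiteness of the minimum gives $\widehat g>0$, $\widetilde Q$-almost surely. For $g\in\mathcal G$ and $t>0$, comparison with $\widehat g+tg$ yields
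$$2\widetilde Q[\log(1+tg/\widehat g)]\le2tP[g\widehat g]+t^2P[g^2].$$
Dividing by $2t$ and applying Fatou's lemma as $t\downarrow0$, we obtain
$$\widetilde Q[g/\widehat g]\le P[g\widehat g]. \tag{5}$$
Let $Q=g^2P\in\mathcal M$, and let $\widetilde r$ be the $P$-density of the absolutely continuous part of $\widetilde Q$. By Cauchy–Schwarz and (5),
$$\rho(Q,\widetilde Q)^2=P\big[g\sqrt{\widetilde r}\,\big]^2\le\widetilde Q[g/\widehat g]\;P[g\widehat g]\le\rho(Q,\widehat Q)^2.$$

(b) Take $Q_i=g_i^2P\in\mathcal M$ and $t_i\ge0$, for $i=0,1$, such that $\widetilde Q=(t_0g_0+t_1g_1)^2P$ has mass one. By (2),
$$\rho(\widehat Q,\widetilde Q)=\sum_it_i\,\rho(\widehat Q,Q_i)\ge\sum_it_i\,\rho(\widetilde Q,Q_i)=1.$$
Hence $\widetilde Q=\widehat Q\in\mathcal M$. □

*Proof of Corollary 2.1.* The upper bounds follow from (2), since $H^2\le2\,\mathrm{TV}$ and since $\widetilde Q\ge(1-\varepsilon)Q$ implies $\rho(Q,\widetilde Q)\ge\sqrt{1-\varepsilon}$.

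For the lower bounds, let $P$ be uniform on $\{1,\dots,2N\}$ and let $\mathcal G$ contain all nonnegative functions. Let $\widetilde Q$ be uniform on $\{1,\dots,N\}$. Fix $\eta,\delta\in[0,1)$ with $\eta N$ an integer. Draw a uniform subset $A\subseteq\{1,\dots,N\}$ of size $(1-\eta)N$ and a uniform point $z>N$, and set
$$Q=(1-\delta)\,\mathrm{Unif}(A)+\delta\Delta_z.$$
Direct calculation gives
$$\rho(Q,\widetilde Q)^2=(1-\eta)(1-\delta),\qquad \sum_x\Big(\mathbb E\sqrt{Q(x)}\Big)^2=(1-\eta)(1-\delta)+\frac\delta N. \tag{6}$$
The output of any rule is independent of $(A,z)$. By Cauchy–Schwarz, its average squared Hellinger error is at least
$$2-2\sqrt{(1-\eta)(1-\delta)+\delta/N}. \tag{7}$$
If $\delta=0$, then $\widetilde Q\ge(1-\eta)Q$. If $\delta=\eta$, then $\mathrm{TV}(Q,\widetilde Q)=\eta$ and $H^2(Q,\widetilde Q)=2\eta$. Taking $\eta=\lfloor\varepsilon N\rfloor/N$ and letting $N\to\infty$ proves all three claims. □

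## B PROOF OF THEOREM 3.1

*Proof.* **Step 1: propriety and continuity.** Minimizers over closed models exist by lower semicontinuity. Minimaxity at level zero on $\mathcal M=\mathcal P$ gives
$$S(q',q)>S(q,q)\qquad\text{for strictly positive }q\text{ and all }q'\ne q. \tag{8}$$
Let $q^j\to q$, with $q$ strictly positive. By (8),
$$\limsup_j S(q^j,q^j)\le\lim_j S(q,q^j)=S(q,q).$$
Also $\liminf_j S(q^j,x)\ge S(q,x)$ for each $x$. Since every $q(x)$ is positive, these inequalities force $S(q^j,x)\to S(q,x)$.

**Step 2: invariance of loss differences.** Fix a proper subset $B\subset\mathcal X$ and distinct $x,y\in B$. Let $\mu$ and $\nu$ be probability measures with supports exactly $B^c$ and $B$. Put $q_t=(1-t)\mu+t\nu$. The supports are disjoint, so $\mathcal M=\{q_t:0\le t\le1\}$ is a closed root-convex model. For $0<t<1$, define
$$k(t)=S(q_t,\nu)-S(q_t,\mu),\qquad D(t)=S(q_t,x)-S(q_t,y).$$
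We show that $D$ is constant on $(0,\varepsilon_0)$.

Fix $0<\varepsilon_1<\varepsilon_2<\varepsilon_0$. For $\varepsilon$ in a small neighborhood of $[\varepsilon_1,\varepsilon_2]$ and small $|\lambda|$, let
$$\widetilde Q_{\varepsilon,\lambda}=q_\varepsilon+\lambda(\Delta_x-\Delta_y),\qquad m(\varepsilon,\lambda)=\min_{0\le t\le1}S(q_t,\widetilde Q_{\varepsilon,\lambda}),$$
and let $t(\varepsilon,\lambda)$ be a minimizer. We apply minimaxity with two different clean targets.

- Since $\widetilde Q_{\varepsilon,\lambda}\ge(1-\varepsilon)\mu$ and $\rho(\mu,q_t)=\sqrt{1-t}$, we have $t(\varepsilon,\lambda)\le\varepsilon$.
- Since $\widetilde Q_{\varepsilon,\lambda}\ge(1-O(|\lambda|))q_\varepsilon$, we have $t(\varepsilon,\lambda)\to\varepsilon$ as $\lambda\to0$, uniformly in $\varepsilon$. In particular, $t(\varepsilon,\lambda)\in(0,1)$.

The function $m(\cdot,\lambda)$ is a minimum of affine functions. It is therefore concave, with supergradient $k(t(\varepsilon,\lambda))$ at $\varepsilon$. At $\lambda=0$, (8) gives $t(\varepsilon,0)=\varepsilon$ for every $\varepsilon\in(0,1)$, so $k$ is nonincreasing. Hence $k(t(\varepsilon,\lambda))\ge k(\varepsilon)$. Integrating over $[\varepsilon_1,\varepsilon_2]$ gives
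$$m(\varepsilon_2,\lambda)-m(\varepsilon_2,0)\ge m(\varepsilon_1,\lambda)-m(\varepsilon_1,0).$$
Evaluating each of the two objectives at the other's minimizer also gives
$$\lambda D(t(\varepsilon,\lambda))\le m(\varepsilon,\lambda)-m(\varepsilon,0)\le\lambda D(\varepsilon).$$
Consequently, $\lambda D(\varepsilon_2)\ge\lambda D(t(\varepsilon_1,\lambda))$. Divide by $|\lambda|$ and let $\lambda\to0$ from each side. By Step 1, $D(\varepsilon_2)=D(\varepsilon_1)$.

**Step 3: a functional equation.** Let $\mathcal O$ be the set of $q$ described in the theorem. It is convex and relatively open, and we may assume it is nonempty. Write $q_\theta(x)\propto e^{\theta_x}$ and
$$D_{xy}(\theta)=S(q_\theta,x)-S(q_\theta,y).$$
Moving $\theta$ in direction $\mathbf 1_B$ traces a segment of the form used in Step 2, with $t=q_\theta(B)$. Thus, while $q_\theta\in\mathcal O$, the function $D_{xy}$ is constant in the directions $\mathbf 1_{\{x,y\}}$ and $\mathbf 1_{\{x,y,z\}}$ for $z\notin\{x,y\}$. If $\{x,y,z\}=\mathcal X$, the latter invariance is automatic.

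These directions span the hyperplane $\{\theta_x=\theta_y\}$. Near any $\theta$ with $q_\theta\in\mathcal O$, we can therefore write
$$D_{xy}(\theta+v)-D_{xy}(\theta)=\varphi_{xy}(v_x-v_y),$$
where $\varphi_{xy}$ is continuous and vanishes at zero. The identity $D_{xy}+D_{yz}=D_{xz}$ gives
$$\varphi_{xy}(s)+\varphi_{yz}(t)=\varphi_{xz}(s+t)$$
for distinct $x,y,z$ and all small $s,t$. Setting $s=0$ or $t=0$ shows that the three functions agree near zero. They are additive and continuous, hence linear, with one slope $-c$ shared by all pairs.

Thus $D_{xy}(\theta)+c(\theta_x-\theta_y)$ is locally constant. Since $\mathcal O$ is connected, the slope and the constants are global. It follows that
$$S(q,x)=-c\log q(x)+a(x)+b(q)\qquad\text{on }\mathcal O.$$

**Step 4: the remaining term.** For distinct $q,q'\in\mathcal O$, (8) reads
$$c\,\mathrm{KL}(q\|q')+b(q')-b(q)>0.$$
Exchanging $q$ and $q'$ shows that $|b(q')-b(q)|=O(\|q'-q\|^2)$ locally. Hence $b$ has zero derivative and is constant. The strict inequality then gives $c>0$, proving (3).

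If $\varepsilon_0=1$, then $\mathcal O$ contains every strictly positive $q$, and continuity extends (3) to $\mathcal P$. Conversely, a minimizer of (3) over $\mathcal M$ gives a minimizer of (1) over the cone, with finite value because $\mathcal M$ contains a strictly positive point. Corollary 2.1 then applies. □

## C PROOF OF THEOREM 3.2

*Proof.* **Upper bound.** Suppose $\kappa<\infty$. Then $a_\omega$ grows linearly, $b_\omega$ decreases logarithmically, and $b_\omega(0)=\infty$. A minimizer $\widehat w=\widehat g^{\,2}$ therefore exists and is positive on the support of $\widetilde Q$.

Write $Q=g^2P$ with $g$ in the cone. Where $\widehat g=0$, we have $g=0$ $P$-almost surely, so these points can be omitted. Put $\widehat\omega=\omega(\widehat w)$. Differentiating along $\widehat g+tg$ and along $(1+t)\widehat g$ gives
$$\widetilde Q[\widehat\omega g/\widehat g]\le P[\widehat\omega g\widehat g],\qquad P[\widehat\omega\widehat g^{\,2}]=\widetilde Q[\widehat\omega].$$
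Let $f=\widehat g/\sqrt{1-\varepsilon}$. The measure $\widetilde Q-(1-\varepsilon)Q$ is nonnegative with mass $\varepsilon$, so
$$P[\widehat\omega(g^3/f-gf)]\le0,\qquad P[\widehat\omega(f^2-g^2)]\le\frac{\varepsilon\sup\omega}{1-\varepsilon}.$$
The two integrands sum to $\widehat\omega(f-g)^2(1+g/f)$. Hence $P[(f-g)^2]\le\kappa\varepsilon/(1-\varepsilon)$.

The squared distance from $g$ to the line through $f$ is $1-\rho(Q,\widehat Q)^2$. Therefore $H^2(Q,\widehat Q)\le\kappa\varepsilon+O(\varepsilon^2)$, uniformly over problems.

**Lower bounds.** Fix $t_0,L>0$, $\lambda\in(0,1]$, and $\varepsilon\le t_0/2$. Put $\pi=\varepsilon/t_0$. On three points, take
$$P=(1-\pi,\pi,0),\qquad Q=(1,0,0),\qquad\widetilde Q=\big(1-\varepsilon,(1-\lambda)\varepsilon,\lambda\varepsilon\big),$$
with dictionary $(1,0,0)$ and $(0,1,\sqrt L)$. Then $r\le2$, and the candidate ratios are $w=(u,t,Lt)$.

The criterion separates in $u$ and $t$. The optimal $u$ is $(1-\varepsilon)/(1-\pi)$. The part $F(t)$ depending on $t$ satisfies
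$$tF'(t)=\pi\big\{(t-(1-\lambda)t_0)\,\omega(t)-\lambda t_0\,\omega(Lt)\big\}.$$
Any fit with this $u$ and with $t\ge Kt_0$ has
$$\rho(Q,\widehat Q)^2\le\frac{1-\varepsilon}{1-\varepsilon+K\varepsilon},\qquad\text{so}\qquad H^2(Q,\widehat Q)\ge K\varepsilon+O(\varepsilon^2). \tag{9}$$
In each case below we exclude $t<Kt_0$, both for minimizers and for limits of minimizing sequences.

(a) Take $\lambda=1$. For constant $\omega$, the minimizer is $t_0$. Otherwise, let $\omega$ be monotone and $1<K<\kappa$. We can arrange that
$$\omega(Lt)\ge\omega(t)\ \text{ for all }t,\qquad\omega(Lt)>K\omega(t)\ \text{ on }[t_0,Kt_0]. \tag{10}$$
For nondecreasing $\omega$, choose $t_0$ small and then $L$ large. For nonincreasing $\omega$, choose $t_0$ large and then $L$ small. By (10), $F'<0$ on $(0,Kt_0]$. Apply (9), let $\varepsilon\downarrow0$, and then let $K\uparrow\kappa$.

(b) Choose $t_0,L,\gamma>0$ with $\omega(Lt_0)>(1+\gamma)\omega(t_0)$. For small $\lambda$, continuity gives $\omega(Lt)>(1+\gamma)\omega(t)$ on $[(1-\lambda)t_0,(1+\lambda\gamma)t_0]$. Then $F'<0$ on that interval, and $F'<0$ automatically to its left. Apply (9) with $K=1+\lambda\gamma$.

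(c) Take $\lambda=1$. If $\omega$ is monotone and unbounded, (10) can be arranged for any $K$ with $t_0=2$. If $\omega$ decreases to zero, it can be arranged for any $K$ with some $t_0\ge2$.

If $\omega$ is integrable, take $L=1/(Kt_0)$. Then $F(t)=\pi a_\omega(t)+\varepsilon b_\omega(Lt)$ is nonnegative on $[0,Kt_0]$. For large $t_0$,
$$F(2Kt_0)\le\varepsilon\{a_\omega(\infty)/t_0+b_\omega(2)\}<0.$$
In all three cases, the first inequality in (9) holds for every $\varepsilon\in(0,1)$ and arbitrarily large $K$. Thus $\mathcal B_\omega(\varepsilon)=2$. □

## D PROOF OF THEOREM 3.3

Throughout, $\bar u=\max\{-1,\min\{u,1\}\}$, and $C$ denotes a universal constant that may change between lines. For a nonnegative function $\theta$ under a sampling law $\nu$, set
$$\Lambda_\theta(t)=\inf_{B>0}\{Bt+\nu[(\theta-B)_+]\}.$$
This is monotone, subadditive, and positively homogeneous in $\theta$. It also satisfies $\Lambda_\theta(t)\le\min\{\nu[\theta],t\|\theta\|_\infty\}$ and $\Lambda_\theta(2t)\le2\Lambda_\theta(t)$.

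We use four standard facts. Let $\gamma$ be a standard Gaussian vector, let $T\subset\mathbb R^n$, and put $W_T=\sup_{v\in T}\langle\gamma,v\rangle$.

- **(F1)** Applying 1-Lipschitz maps to the coordinates of $T$ does not increase $\mathbb EW_T$. This is a case of the Sudakov–Fernique inequality.
- **(F2)** If $\|v\|^2\le s$ on $T$, then $\mathbb Ee^{\lambda W_T}\le e^{\lambda\mathbb EW_T+\lambda^2s/2}$. See Boucheron et al. (2013) for this and (F1).
- **(F3)** If $T\subset[-1,1]^n$ has pseudo-dimension at most $M$, then $\mathbb EW_T\le C\sqrt{Mn}$. This follows from Dudley's bound and van der Vaart & Wellner (1996, Theorem 2.6.7). It applies to clipped subspaces of dimension $M$.
- **(F4)** For independent signs $\sigma_i$, $L_i$-Lipschitz functions $\psi_i$, and any function $G$ on $T$ (Meir & Zhang, 2003, Theorem 7),
$$\mathbb E\sup_{v\in T}\Big\{G(v)+\sum_i\sigma_i\psi_i(v_i)\Big\}\le\mathbb E\sup_{v\in T}\Big\{G(v)+\sum_iL_i\sigma_iv_i\Big\}.$$

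### D.1 Auxiliary Lemmas

The first lemma combines random sampling in the style of Clarkson & Shor (1989) with the leverage-score argument of Cohen et al. (2015).

**Lemma D.1.** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $M$, where $M\ge1$, and let $0<c\le1$. Then*
$$\mathbb E\sup_{u\in U}\{\langle\gamma,\bar u\rangle-c\|\bar u\|^2\}\le CM/c.$$

*Proof.* Fix $s\ge2M$. Put $U(s)=\{u\in U:\|\bar u\|^2\le s\}$ and $W(s)=\sup_{u\in U(s)}\langle\gamma,\bar u\rangle$. For a set of coordinates $I$, define
$$l_i(I)=\sup\{v_i^2:\ v\in U,\ \|v_I\|\le1\}\in[0,\infty].$$
The values $l_i(I)$ for $i\in I$ are the diagonal entries of the orthogonal projection onto $\{v_I:v\in U\}$. They therefore sum to at most $M$. Rescaling $v$ shows that
$$\min\{1,l_i(I)\}\le2\,l_i(I\cup\{i\}).$$
Call $I$ *regular* if $\sum_i\min\{1,l_i(I)\}\le12s$.

Let $I$ contain each coordinate independently with probability $p=M/s\le1/2$. Fix $u\in U(s)$. The set $T=\{i:|u_i|>1\}$ has at most $s$ elements, so $I\cap T=\emptyset$ with probability at least $e^{-2M}$. Conditional on this event, $\mathbb E\|u_I\|^2\le M$, and for $i\notin T$,
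$$p\,\mathbb E\,l_i(I\cup\{i\})=\mathbb E[\mathbf 1_{\{i\in I\}}\,l_i(I)].$$
The conditional mean of $\sum_i\min\{1,l_i(I)\}$ is thus at most $s+2M/p=3s$. Two applications of Markov's inequality give
$$\mathbb P\big(I\text{ is regular and }\|u_I\|^2\le4M\big)\ge e^{-2M}/2. \tag{11}$$

For regular $I$, let $W_I$ be the supremum of $\langle\gamma,\bar v\rangle$ over $v\in U(s)$ with $\|v_I\|^2\le4M$. At most $12s$ coordinates have $l_i(I)\ge1$. By (F3), they contribute at most $C\sqrt{Ms}$ to $\mathbb EW_I$.

Every other coordinate can be written as $v_i=\langle x_i,v_I\rangle$ with $\|x_i\|^2=l_i(I)$. By (F1), these coordinates contribute at most
$$2\sqrt M\;\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|\le2\sqrt{12Ms}.$$
Fact (F2) now gives $\mathbb Ee^{\lambda W_I}\le e^{CM+\lambda^2s}$ for every $\lambda>0$. By (11), for every value of $\gamma$,
$$e^{\lambda W(s)}\le2e^{2M}\,\mathbb E_I\big[\mathbf 1_{\{I\text{ regular}\}}e^{\lambda W_I}\big].$$
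Hence $\mathbb Ee^{\lambda W(s)}\le e^{CM+\lambda^2s}$.

Finally, put $s_j=2^{j+1}M/c^2$ for $j\ge0$. The supremum in the lemma is at most $M/c+V$, where $V=\sup_j\{W(s_j)-cs_j/2\}$. With $\lambda=c/4$,
$$\mathbb Ee^{\lambda V}\le e^{CM}\sum_{j\ge0}e^{-2^jM/8}\le e^{C'M}.$$
Jensen's inequality completes the proof. □

**Lemma D.2.** *Let $\nu_n$ be the empirical law of $n$ i.i.d. draws from $\nu$. Let $\mathcal U$ be a linear space of measurable functions of dimension at most $M$, and let $\theta\ge0$ be integrable. For each sample point $z$, let $\psi_z$ be $L$-Lipschitz on $[-1,1]$, measurable in $z$, with $\psi_z(0)=0$. Then, for $0<c\le1$,*
$$\mathbb E\sup_{u\in\mathcal U}\big\{(\nu-\nu_n)[\theta\psi(\bar u)]-c\,\nu[\theta\bar u^2]\big\}\le\frac{C_L}c\,\Lambda_\theta(M/n).$$

*Proof.* Replacing $\theta$ by $\min\{\theta,B\}$ costs at most $2L\nu[(\theta-B)_+]$, so suppose $\theta\le B$. The expression in braces equals
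$$(\nu-\nu_n)\big[\theta(\psi(\bar u)-\tfrac c2\bar u^2)\big]-\tfrac c2(\nu+\nu_n)[\theta\bar u^2].$$
Introduce an independent copy of the sample and symmetrize, as in Liang et al. (2015). Together with (F4), this bounds the expected supremum by
$$\frac2n\,\mathbb E\sup_u\sum_i\theta_i\big\{(L+1)\sigma_i\bar u_i-\tfrac c2\bar u_i^2\big\},$$
where subscripts denote values at the sample points.

Conditionally on the sample, write $\theta_i=B\,\mathbb E\xi_i$ with independent Bernoulli variables $\xi_i$. Also write $\sigma_i=\sqrt{\pi/2}\,\mathbb E[\gamma_i\mid\sigma_i]$, where $\sigma_i$ is the sign of $\gamma_i$. Jensen's inequality moves these expectations outside the supremum. Lemma D.1, applied to the coordinates with $\xi_i=1$, gives the bound $C_LBM/(cn)$. Taking the infimum over $B$ proves the claim. □

### D.2 Proof of the Main Bound

*Proof of Theorem 3.3.* Fix $g\in\mathcal G_M$ with $\zeta=\|g-\sqrt r\|_{L_2(P)}<\infty$. Set
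$$d=H(g^2P,\widetilde Q),\qquad D=d+\sqrt{2\alpha},\qquad\mathcal R=\zeta^2+M/n_T+\Lambda_r(M/n_S).$$

**Step 1: a measure common to both samples.** Let $\widetilde r$ be the $P$-density of the absolutely continuous part of $\widetilde Q$, chosen to vanish on a $P$-null set carrying the singular part. Let $A=\{\widetilde r>0\}$ and
$$\theta=\mathbf 1_A\,g/\sqrt{\widetilde r},\qquad\vartheta=g\sqrt{\widetilde r}.$$
The measures $\theta\widetilde Q$ and $\vartheta P$ coincide. Denote this measure by $\mu$. Then
$$d^2=P[g^2]+1-2\mu(\mathcal X),\qquad\widetilde Q[(\theta-1)^2]\le d^2,\qquad P[(g-\sqrt{\widetilde r})^2]\le d^2. \tag{12}$$

Put $s=\widehat g/\sqrt{\widetilde r}$ and $u=(s-1)/2$ on $A$, and put $u=0$ elsewhere. Then $\bar u\in[-\tfrac12,1]$, and $u$ belongs to a nonrandom linear space $\mathcal U$ of dimension at most $M+1$.

Fix $c\in(0,1]$. Let $G=\{|\theta-1|<\tfrac12\}$, and set $\tau=c$ on $G$ and $\tau=1$ elsewhere. On $A$,
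$$s\ge1+2\bar u,\qquad1/s\ge1-2\bar u+\tau\bar u^2.$$
For $s\le3$, the second inequality follows from $1/s=1-2u+4u^2/s$. For $s>3$, its right side is nonpositive. Consequently, on all of $\mathcal X$,
$$g\widehat g\ge\vartheta(1+2\bar u),\qquad g/\widehat g\ge\theta(1-2\bar u+\tau\bar u^2). \tag{13}$$
Considering $G$ and $G^c$ separately also gives
$$\theta(1-2\bar u+\tau\bar u^2)\le(2+\tau/4)\theta\le2+c+\tfrac{11}4|\theta-1|. \tag{14}$$

**Step 2: the empirical certificate.** Applied to the empirical measures, (5) yields
$$2P_n[g\widehat g]\ge P_n[g\widehat g]+\frac1{n_T}\sum_j\frac{g(X_j^T)}{\widehat g(X_j^T)}.$$
Drop the nonnegative terms of the replaced points and apply (13) to the rest. Restore the missing $Z_j$ using (14) and Cauchy–Schwarz. With $\widetilde Q_n$ the empirical law of the $Z_j$, we obtain
$$2P_n[g\widehat g]\ge P_n[\vartheta]+\widetilde Q_n[\theta]-(2+c)\alpha-\tfrac{11}4\sqrt{\alpha\,\widetilde Q_n[(\theta-1)^2]}-\Xi, \tag{15}$$
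where
$$\Xi=\sup_{u\in\mathcal U}\Big\{(\widetilde Q-\widetilde Q_n)[\theta(\tau\bar u^2-2\bar u)]+(P-P_n)[2\vartheta\bar u]-\mu[\tau\bar u^2]\Big\}.$$
The right side of (15) does not depend on the adversary.

**Step 3: the stochastic term.** Split each integral over $G$ and $G^c$, and share the negative term equally between the two samples. Four applications of Lemma D.2 give
$$\mathbb E\Xi\le\frac Cc\Big\{\Lambda_{\theta\mathbf 1_G}\big(\tfrac M{n_T}\big)+\Lambda_{\vartheta\mathbf 1_G}\big(\tfrac M{n_S}\big)\Big\}+C\Big\{\Lambda_\theta\big(\tfrac M{n_T}\big)+\Lambda_\vartheta\big(\tfrac M{n_S}\big)\Big\}.$$
On $G$, we have $\theta\le3/2$ and $\vartheta=g^2/\theta\le2g^2$. Everywhere,
$$\theta\le\frac2c+c(\theta-1)^2,\qquad\vartheta\le\frac{2g^2}c+c(g-\sqrt{\widetilde r})^2.$$
Moreover, $g^2\le2r+2(g-\sqrt r)^2$ implies $\Lambda_{g^2}(t)\le2\Lambda_r(t)+2\zeta^2$. The properties of $\Lambda$ and (12) therefore give
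$$\mathbb E\Xi\le C(\mathcal R/c+cd^2).$$

**Step 4: conclusion.** Since $P_n[\widehat g^{\,2}]=1$, taking expectations in (15) and using (12) gives
$$\mathbb E\|\widehat g-g\|_n^2\le d^2+(2+c)\alpha+\tfrac{11}4d\sqrt\alpha+\mathbb E\Xi\le D^2+C(cD^2+\mathcal R/c).$$
The last inequality uses $11/4<2\sqrt2$. Choosing $c=\min\{1,\sqrt{\mathcal R}/D\}$ bounds the right side by $(D+C\sqrt{\mathcal R})^2$.

Finally, $d\le H(Q,\widetilde Q)+\zeta$ and $\mathbb E\|g-\sqrt r\|_n^2=\zeta^2$. The triangle inequality and an infimum over $g$ prove the upper bound.

**Optimality of the coefficients.** Use the random target $Q$ from Appendix A, with target data drawn from $\widetilde Q$. The data are then independent of $Q$. Let $\bar g(x)=\mathbb E\sqrt{r(x)}$, the average over this random target. For any nonnegative weights averaging to one,
$$\mathbb E\,\frac1{n_S}\sum_i\sqrt{\widehat w_i\,r(X_i^S)}\le\mathbb E\|\bar g\|_n\le P[\bar g^2]^{1/2}.$$
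By (6), the average risk is at least (7) at every sample size.

For fixed $N$, Gaussian kernels centered at the $2N$ points make the approximation error arbitrarily small as the bandwidth decreases. The sampling terms vanish as $n_S,n_T\to\infty$, because $r\le2N$. With $\delta=0$, (7) equals $H^2(Q,\widetilde Q)$, so the first coefficient cannot be reduced.

For the second coefficient, take $\delta=\eta<\alpha$. Under a maximal coupling, a clean sample from $Q$ differs from a sample from $\widetilde Q$ in $\mathrm{Bin}(n_T,\eta)$ places. The adversary can therefore produce the latter with probability tending to one. The loss is bounded for fixed $N$, so (7) remains a lower bound in the limit. Letting $N\to\infty$ and $\eta\uparrow\alpha$ gives $2\alpha$. □

## E PROOF OF COROLLARY 3.1

*Proof.* Here $P$ and $P_n$ denote the joint source laws. Put $u=(\widehat h-h^\star)/2$ and $e=\ell(\widehat h,Y)-\ell(h^\star,Y)$. Then $|u|\le1$ and $|e|\le2L|u|$. The excess target risk is $P[re]$, and strong convexity gives $P[re]\ge2\sigma P[ru^2]$.

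With $v=|\widehat g-\sqrt r|$,
$$|\widehat w-r|\,|e|\le4L\sqrt r\,|u|v+2Lv^2\le\tfrac\sigma2ru^2+C_{L,\sigma}v^2.$$
Since $P_n[\widehat we]\le0$, it follows that $P_n[r(e-\sigma u^2/2)]\le C_{L,\sigma}\|v\|_n^2$. Hence
$$\tfrac12P[re]\le(P-P_n)\big[r(e-\tfrac\sigma2u^2)\big]-\tfrac\sigma2P[ru^2]+C_{L,\sigma}\|v\|_n^2.$$
Apply Lemma D.2 with $\theta=r$, $c=\min\{1,\sigma/2\}$, and
$$\psi_{(x,y)}(u)=\ell\big(\overline{h^\star(x)+2u},\,y\big)-\ell(h^\star(x),y)-\sigma u^2/2.$$
The first two terms on the right have total expectation at most $C_{L,\sigma}\Lambda_r(k/n_S)$. Theorem 3.3 bounds the third. □

## F PROOF OF PROPOSITION 4.1

*Proof.* Let $\beta$ be a minimizer and $g=\beta^\top\phi$. Define
$$p_m=P_n[\phi_m]>0,\qquad\varrho_m=\frac{\phi_m(z)}{\phi_1(z)},\qquad A=\frac{\phi_1(z)}{n_T\,g(z)^2},\qquad T_m=\frac1{n_T}\sum_j\frac{\phi_m(X_j^T)}{g(X_j^T)^2},$$
where the last sum omits the moved point. As $t\to\infty$, we have $\phi_1(z)\to0$ and $\varrho_m\to0$ for $m\ge2$. The optimality conditions are
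$$p_m+\lambda\beta_m\ge T_m+\varrho_mA,\qquad\text{with equality if }\beta_m>0.$$

For large $t$, $g(z)\le\phi_1(z)\|\beta\|_1$. The condition for $m=1$ then gives
$$\frac1{n_T\,\phi_1(z)\|\beta\|_1^2}\le A\le p_1+\lambda\beta_1.$$
Thus $\|\beta\|_1\to\infty$, and consequently every $T_m\to0$.

If $m\ge2$ and $\beta_m>0$, then for large $t$,
$$\lambda\beta_m\le T_m+\varrho_mp_1-p_m+\varrho_m\lambda\beta_1<\varrho_m\lambda\beta_1.$$
This is impossible when $\lambda=0$, and it gives $\beta_m<\varrho_m\beta_1$ when $\lambda>0$. In either case, $\beta_m/\beta_1\to0$ for all $m\ge2$. □
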